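# A Square-Root Law for Over-the-Air Federated Learning under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets a server average the $p$-dimensional updates of $N$ clients in one slot of $p$ channel uses. A single Byzantine client can destroy this average, and the defense based on grouping and the geometric median spends more than $2B$ slots to withstand $B$ attackers. In this paper, we determine, up to logarithmic factors, what robustness costs when the bandwidth is not increased. For normalized updates, plain averaging without attackers has mean squared error $p/N$. We prove that with $B$ attackers and $(1+\varepsilon)p$ channel uses the minimax error is
$$\tilde\Theta\Big(\frac pN\Big(1+\frac B{\sqrt p}\Big)\Big).$$
Thus about $\sqrt p$ attackers can be absorbed for free, and no more. The upper bound is attained by a polynomial-time protocol that needs no trusted data and no side uplink. It tolerates colluding attackers of unlimited power, in any fraction bounded away from one half. It also applies to non-i.i.d. data and yields linear convergence to a neighborhood of the optimal model. The lower bound holds for all interactive protocols, with arbitrary coding and secret keys. Finally, if the schedule is public or non-adaptive, then nearly $B$ slots are necessary to reach the attack-free error.

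## I. Introduction

In federated learning (FL), a server trains a model by repeatedly averaging updates computed by its clients [1]. On a wireless uplink, the clients can transmit at once and let the channel add their signals [2]. The bandwidth of this over-the-air computation (AirComp) does not depend on the number of clients. Without attackers, it is statistically optimal up to a logarithmic factor [3].

Byzantine clients, which may send arbitrary signals, are well understood when the updates arrive separately. Distance-based rules [4], [5] give an error proportional to the total variance of the updates. Spectral filters [6], [7] replace it by the largest variance in any one direction, which can be $p$ times smaller. All these rules inspect the individual updates, which AirComp does not reveal.

Several defenses have been designed for AirComp. The geometric median is computed over the air in [8], and power control is used in [9]. Sifaou and Li [10] give each of $G$ random groups its own slot and take the geometric median of the group averages, which requires $G>2B$. Yao et al. [11] adapt the groups using reputation scores. They rely on a clean dataset at the server and on an assumption about how often attacked groups are detected. Group testing has been proposed for the related setting of secure aggregation [12]. These works leave open whether the bandwidth and the accuracy of AirComp can both survive a worst-case attack. To our knowledge, no lower bound on the bandwidth needed was known.

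In this work, we answer this question. The main contributions are as follows.

1. We construct a protocol that uses $(1+\varepsilon)p$ channel uses in total, control traffic included. Its guarantee holds for arbitrary bounded updates, and it gives a convergence theorem for non-i.i.d. data (Theorems 1 and 2).
2. We prove a lower bound for every protocol. We also prove a bound larger by a factor of about $\sqrt p$ for public or non-adaptive schedules, a class that contains the scheme of [10] (Theorem 3).
3. We deduce the minimax error at the bandwidth of plain AirComp, up to logarithmic factors (Theorem 4).

We build on several known ideas. Our accusation scores are a variant of Tardos fingerprinting [13] in its interactive form [14], [15], which was connected to group testing in [16]. The filter is that of [6], and its use on coordinates that arrive in batches follows Kane et al. [17]. Random projections are used to verify vector sums in [18], and recursive halving by random linear combinations is common in interactive proofs [19]. The lower bound uses the Fisher information method of [3], [20] and an attack modeled on dilution noise in group testing [21]. Two ingredients are new. One is a recursion that traces attackers at all group sizes at once. The other is a bound on how many clients any adaptive server can hear under rare jamming.

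Section II gives the model, Section III the protocol and Section IV the fundamental limits. Section V concludes. All proofs are in the Appendix.

## II. System Model

### A. Over-the-air aggregation

Client $i\in\{1,\dots,N\}$ holds an update $x_i\in\mathbb R^p$. We assume that fading has been compensated by channel inversion. In channel use $t$, the server schedules a set $S_t$ of clients and receives
$$y_t=\sum_{i\in S_t}s_{i,t}+z_t,\tag{1}$$
where $s_{i,t}\in\mathbb R$ and the $z_t\sim\mathcal N(0,\sigma^2)$ are independent. There is no other uplink.

The downlink is noiseless and is not counted, as in [10]. Before each use, the server may send each client a private message, which says in particular whether that client is scheduled. The schedule and the messages may depend on past outputs and on the server's random coins. A client's signal may be any function of its update, its messages and its own coins.

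A protocol of length $n$ makes at most $n$ channel uses. A client that follows it satisfies $\sum_t s_{i,t}^2\le nP$ in every execution.

### B. Byzantine attacks

At most $B\ge1$ clients are Byzantine. They are chosen before the protocol starts, and
$$\alpha=B/N\le\alpha_0$$
for a fixed $\alpha_0<1/2$. The remaining clients form the regular set $\mathcal R$, and $\bar x$ denotes their average update.

The attackers collude and have unlimited computing power. They know the protocol, all the updates and every message sent to any of them. As in [10], an attacker transmits only when scheduled, and its signal is then arbitrary and of unlimited power. The attackers do not overhear the uplink or the private messages of regular clients.

We call the schedule *public* if the attackers are also told $S_t$ before use $t$. We call it *non-adaptive* if $S_1,\dots,S_n$ depend only on the server's coins.

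Throughout, $c$ and $C$ are positive constants that depend only on $\alpha_0$ and $P/\sigma^2$ and may change between occurrences. We write $a\lesssim b$ for $a\le Cb$. For matrices, $\|\cdot\|$ is the operator norm.

## III. Byzantine Resilient Aggregation in One Slot

In this section, the regular updates are arbitrary vectors such that
$$\|x_i\|\le K,\qquad \frac1{|\mathcal R|}\sum_{i\in\mathcal R}(x_i-\bar x)(x_i-\bar x)^\top\preceq\lambda I,\tag{2}$$
where $K$ and $\lambda$ are known. We may assume $\lambda\le K^2$.

### A. Algorithm development

The clients send their sum block by block. The server then asks for random sketches of the sums over smaller and smaller sets of clients, and checks that they add up. If they do, any error in the sum shows in the sketches of the smallest sets, where a filter can act on it. If they do not, the data is sent again and the failure counts as evidence against the attackers.

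**1) Preprocessing.** Fix $\varepsilon,\beta\in(0,1)$ and put $L=\ln(pN/\beta)$. Set
$$G^*=\Big\lfloor \frac{c\,\varepsilon^2\sqrt p}{L^6}\Big\rfloor,\qquad G=\min(N,G^*),\qquad m=\Big\lfloor\min\Big(\frac NG,\frac{\alpha_0}\alpha\Big)\Big\rfloor,\tag{3}$$
$$N_0=mG,\qquad J=\lceil\log_2G\rceil,\qquad k=\lceil CL^3\rceil,\qquad \ell=\lceil CL^7/\varepsilon\rceil.$$
The constants are chosen in the order $k$, $\ell$, $G^*$.

The server permutes the clients uniformly at random and splits the first $N_0$ into $G$ groups of size $m$. All members of a group receive the same messages. A group is *corrupted* if it contains an attacker, and *clean* otherwise. Group $g$ has a weight $u_g$, initially $1$, and is *active* while $u_g>0$. Inactive groups are never scheduled and get no private messages. We write $|u|=\sum_gu_g$.

For $0\le j\le J$, the *cells of level $j$* are obtained by cutting $\{1,\dots,G\}$ into consecutive intervals of length $2^{J-j}$, the last possibly shorter.

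We append zeros so that $p=M2^J\ell$ for an integer $M$. The coordinates form $M$ *segments*, each made of $2^J$ *blocks* of length $\ell$. Under the hypothesis of Theorem 1, padding adds at most $\varepsilon p/8$ coordinates, and $M\ge G$.

The server broadcasts a uniformly random orthogonal matrix $O$. Client $i$ rounds the entries of $Ox_i$ to multiples of $K/(N\sqrt p)$ and calls the result $\tilde x_i$.

**2) Exact queries.** A *sketch matrix* has $k$ rows and independent uniform entries $\pm1/\sqrt k$. The protocol composes up to $J+1$ layers of sketch matrices into matrices $H$. Given a set $A$ of active groups and a set $I$ of coordinates, $\mathrm{Query}(A,H,I)$ asks for
$$\sum_{g\in A}\sum_{i\in g}u_gH\tilde x_{i,I}.$$

Weights will be multiples of $1/(pG^2)$. Hence, up to a known scale, each summand consists of $k$ integers of $O(L^2)$ binary digits. Each signed digit in $\{-1,0,1\}$ is multiplied by $\sqrt P$ and sent $\lceil CL\rceil$ times. The server averages the repetitions, rounds, and recombines the digits. A query takes a fixed number $O(L^6)$ of channel uses, even if $A$ is empty. Since rounding commutes with integer shifts,
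$$\text{result}=\text{exact sum over the clean groups of }A+\text{remainder},\tag{4}$$
where the remainder depends only on the noise and on the signals of the corrupted groups of $A$.

**3) Tracers.** A tracer watches at most $s$ groups and has a parameter $\eta\in(0,1]$. Put $q_0=1/(4s)$. Let $\nu$ be the distribution with mass $1/4$ at each of $q_0$ and $1-q_0$, and with density
$$\frac{1}{2D\sqrt{q(1-q)}}\quad\text{on }(q_0,1-q_0),\qquad D=\int_{q_0}^{1-q_0}\frac{dq}{\sqrt{q(1-q)}}\le\pi .$$
Define $\psi(q_0)=6$, $\psi(1-q_0)=\psi(1)=0$, and
$$\psi(q)=\frac{2D\,\nu((q,1])}{\sqrt{q(1-q)}}\qquad\text{for }q_0<q<1-q_0 .$$

In a *trial*, the server secretly draws $q\sim\nu$ with probability $\eta$, and otherwise sets $q=1$. Each active group gets an independent secret bit $a_g\sim\mathrm{Bernoulli}(q)$. The groups with bit $1$ then undergo a joint check. If it fails, the score of every active watched group, initially zero, is updated by
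$$\mathrm{score}_g\leftarrow\max\{0,\ \mathrm{score}_g+\psi(q)(a_g-q)\}.$$
A group whose score exceeds $\Theta=CsL^2/\eta$ is *accused*.

One tracer, with $s=2^J$ and $\eta=\varepsilon/32$, watches the analog transmissions. In addition, each cell of level $j<J$ has two tracers with $s=2^{J-j}$ and $\eta=1$. These share one draw: tracer $1$ uses $(q,a)$ and tracer $0$ uses $(1-q,1-a)$. The two have the same law because $\nu$ is symmetric.

**4) Recursive verification.** The following procedure handles a run $I$ of $2^j$ blocks. Its argument $a$ is a vector of bits supplied by the caller. It returns a matrix $H$ and, for each level-$j$ cell $v$ and each $r\in\{0,1\}$, a claimed sketch $Q_{v,r}$ of the sum over $\{g\in v:a_g=r\}$. Each pass through a loop is called an *attempt*.

> **Algorithm 1: $\mathrm{Send}(j,I,a)$**
>
> *If $j=0$, repeat the following until $q=1$ and the check passes.*
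>
> 1. Draw $(q,a')$ for the analog tracer.
> 2. Each client $i$ of a group $g$ with $a'_g=1$ transmits $\gamma u_g\tilde x_{i,I}$, where $\gamma=\sqrt{pP}/(2K)$. Store the received block, divided by $\gamma$, as $\hat y_I$.
> 3. Broadcast a fresh $k\times\ell$ sketch matrix $H$. For $r=0,1$, let $Q_r=\mathrm{Query}(\{g:a'_g=1,\ a_g=r\},H,I)$.
> 4. Check that $\|H\hat y_I-Q_0-Q_1\|\le\tau:=3\sigma\sqrt\ell/\gamma$, and report to the analog tracer.
>
> Return $H$ and $(Q_0,Q_1)$.
>
> *If $j\ge1$, repeat the following until all checks pass.*
>
> 1. Draw bits $a'$, with an independent draw of $q$ for each cell of level $j-1$.
> 2. Run $\mathrm{Send}(j-1,\cdot,a')$ on the two halves of $I$, obtaining $(H',Q')$ and $(H'',Q'')$.
> 3. Broadcast a fresh $k\times2k$ sketch matrix $\Phi$, and set $H=\Phi\,\mathrm{diag}(H',H'')$.
> 4. For each level-$j$ cell $v$ and all $r',r\in\{0,1\}$, let $T_{v,r',r}=\mathrm{Query}(\{g\in v:a'_g=r',\ a_g=r\},H,I)$.
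> 5. For each cell $w$ of level $j-1$ and each $r'$, check that $\Phi\,(Q'_{w,r'};Q''_{w,r'})=\sum_{v\subseteq w}\sum_rT_{v,r',r}$, and report to tracer $r'$ of $w$.
>
> Return $H$ and $Q_{v,r}=T_{v,0,r}+T_{v,1,r}$.

From one level to the next, the number of cells doubles and the number of sketches per cell halves. All levels therefore cost about the same.

**5) Filtering.** Put $\zeta=1/2-\alpha_0$ and $\Lambda=CL^3(\lambda/m+K^2/N_0)$.

> **Algorithm 2: Robust aggregation**
>
> For $h=1,\dots,M$, repeat the following until segment $h$ is accepted.
>
> 1. Run $\mathrm{Send}(J,\text{segment }h,0)$. If an attempt ends with accusations, set the weights of the accused groups to zero, abandon the enclosing attempts without reporting failures, and restart this step.
> 2. For each active $g$, set $v_{g,h}=Q_{\{g\},0}/(mu_g)$ and $V_g=(v_{g,1};\dots;v_{g,h})$. Let $\bar V=\sum_gu_gV_g/|u|$ and $\Sigma=\sum_gu_g(V_g-\bar V)(V_g-\bar V)^\top$.
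> 3. If $\|\Sigma\|\le4G\Lambda/\zeta$, accept $\hat y/(m|u|)$ as the estimate on segment $h$.
> 4. Otherwise, let $w$ be a top unit eigenvector of $\Sigma$, and let $\phi_g=\langle w,V_g-\bar V\rangle^2$ for active $g$. Replace $u_g$ by $u_g(1-\phi_g/\max_{g'}\phi_{g'})$, rounded down to a multiple of $1/(pG^2)$.
>
> Output $\hat x$, the concatenation of the accepted estimates multiplied by $O^\top$.

Scores are kept across restarts. To meet the constraints in every execution, a client stays silent instead of sending a block of energy above $\ell P$, and the server outputs $0$ if it runs out of channel uses.

### B. Convergence analysis

**Theorem 1.** *Suppose that (2) holds and $p\ge C\varepsilon^{-4}L^{14}$. Algorithm 2 is a protocol of length at most $(1+\varepsilon)p$. Against every attack, with probability at least $1-\beta$,*
$$\|\hat x-\bar x\|^2\le\Delta^2:=CL^6\alpha\lambda+\frac{CL^{12}}{\varepsilon^2}\,\frac{K^2}N\Big(1+\frac B{\sqrt p}\Big).\tag{5}$$

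The number of clients enters the hypothesis only through $L$, so $N$ may be far larger than $p$.

To apply the theorem to learning, let $f$ be the average of the regular clients' losses $f_i$. Let $w^*$ minimize $f$ over a closed convex set $\mathcal W$.

**Assumption 1.**

- (i) $f$ is $\mu$-strongly convex and has $L_f$-Lipschitz gradient.
- (ii) At each $w\in\mathcal W$, the regular clients draw fresh independent stochastic gradients $x_i$ with $\mathbb Ex_i=\nabla f_i(w)$ and $\|x_i\|\le K$.
- (iii) $|\mathcal R|^{-1}\sum_{i\in\mathcal R}\mathbb E\,(x_i-\nabla f(w))(x_i-\nabla f(w))^\top\preceq\lambda I$.

Item (iii) covers both gradient noise and heterogeneity. In round $t$, the server runs Algorithm 2 with $C(\lambda+K^2L/N)$ in place of $\lambda$. It then sets $w_{t+1}=\mathrm{proj}_{\mathcal W}(w_t-\hat x/L_f)$, starting from $w_0\in\mathcal W$.

**Theorem 2.** *Under Assumption 1 and the condition on $p$ in Theorem 1, with probability at least $1-3T\beta$,*
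$$\|w_t-w^*\|\le(1-\mu/L_f)^t\,\|w_0-w^*\|+\Delta/\mu\qquad\text{for all }t\le T.$$

For comparison, the guarantee in [10] needs more than $2B$ slots per round. Its asymptotic squared error is proportional to the total variance of a gradient, which can be as large as $p\lambda$. Theorem 2 needs $1+\varepsilon$ slots. A term of order $\alpha\lambda$ is present even when heterogeneous updates arrive separately [5], [7]. We show next that the other two terms in (5) are also necessary for estimating a mean gradient.

## IV. Fundamental Limits

### A. Lower bounds

Let $\mathcal D$ be the class of distributions on $\{x\in\mathbb R^p:\|x\|^2\le p\}$ with covariance at most $I$. Each client holds an independent sample from a distribution in $\mathcal D$, whose mean $\theta$ is to be estimated. Define
$$\mathcal E(n)=\inf_{\text{protocols of length }n}\ \sup_{\mathcal D,\ \text{attacks}}\ \mathbb E\|\hat x-\theta\|^2 .$$
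The plain average of $N$ unattacked samples has worst-case error $p/N$.

**Theorem 3.** *Let $n\ge p$ and $\Gamma=1+\ln(1+nNP/\sigma^2)$. Then*
$$\mathcal E(n)\ge\frac pN\max\Big\{\frac1{49},\ \frac{B\sqrt p}{220\,\Gamma n}\Big\}.\tag{6}$$
*If the schedule is public, or if it is non-adaptive, then*
$$\mathcal E(n)\ge\frac pN\cdot\frac{Bp}{76\,\Gamma n\ln(nN)}.\tag{7}$$

The attack behind (6) needs no knowledge of the regular updates. The attackers follow the protocol, except that each one triggers jamming with probability $1/(2\sqrt p)$ whenever it is scheduled. Sums that contain many more than $\sqrt p$ attackers are then lost, while each attacker acts too rarely to be identified in time.

By (7), a public or non-adaptive schedule needs $B$ slots, up to logarithmic factors, to reach error $O(p/N)$. Changing the aggregation rule or the channel code cannot remove this cost.

### B. The square-root law

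**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and put $L_0=\ln(pN)$. If $p\ge C\varepsilon^{-4}L_0^{14}$ and $(1+\varepsilon)p\le n\le2p$, then for all $1\le B\le\alpha_0N$,*
$$\frac c{L_0}\cdot\frac pN\Big(1+\frac B{\sqrt p}\Big)\ \le\ \mathcal E(n)\ \le\ \frac{CL_0^{12}}{\varepsilon^2}\cdot\frac pN\Big(1+\frac B{\sqrt p}\Big).$$
*If moreover $B\le\min(N,\sqrt p)/L_0^{15}$, then $\mathcal E(n)\le(1+o(1))\,p/N$ as $pN\to\infty$.*

In the last regime, the attackers cost nothing to first order in either bandwidth or accuracy.

## V. Conclusion

We have shown that, at the bandwidth of plain AirComp, $B$ Byzantine clients multiply the minimax aggregation error by $1+B/\sqrt p$, up to logarithmic factors. Attaining this requires a schedule that is both secret and adaptive.

The result is information-theoretic. The logarithmic factors are large, and the protocol uses many feedback rounds, so a practical version remains to be designed. The lower bound concerns one aggregation, and a server may do better by carrying its suspicions across training rounds. The exact trade-off for $n\gg p$ and $B\gg\sqrt p$ remains open, as does the case of attackers that transmit outside the schedule.

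## Appendix

### A. Preliminaries

We use the following published results.

**(F1)** [22] For a sketch matrix $\Phi$, a fixed vector $v$ and $0<\delta<1$, we have $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ except with probability $2e^{-k\delta^2/12}$.

**(F2)** [23] For a fixed $v$, any $\ell$ fixed coordinates of $Ov$ have norm at most $\frac32\|v\|\sqrt{\ell/p}$ except with probability $e^{-\ell/5}$.

**(F3)** [24] Consider a martingale that starts at zero and has increments bounded by $R$. The probability that it reaches $x$ while its accumulated conditional variance is at most $V$ is at most $\exp(-x^2/(2V+2Rx/3))$.

**(F4)** [25, Cor. 10.3] Let $(A_{ij})_{i,j\le N}$ be symmetric $d\times d$ matrices with zero sum and norms at most $R$. Let $V=\|\sum_{i,j}A_{ij}^2\|/N$. For a uniform permutation $\pi$, the largest eigenvalue of $\sum_iA_{i\pi(i)}$ exceeds $x$ with probability at most $d\exp(-x^2/(12V+4\sqrt2Rx))$.

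**(F5)** [26] A sum $X$ of independent positive semidefinite $p\times p$ matrices of norm at most $R$ satisfies $\|X\|\lesssim\|\mathbb EX\|+R\ln(p/\beta)$ except with probability $\beta$.

**(F6)** (van Trees [27]) Let $\theta$ have the prior $\prod_j2\cos^2(\pi\theta_j)$ on $[-\frac12,\frac12]^p$. In a smooth model with Fisher information matrix $\mathcal I(\theta)$, every estimator has Bayes risk at least $p^2/(\mathbb E\operatorname{tr}\mathcal I(\theta)+4\pi^2p)$.

### B. Proof of Theorem 1

We prove a more general bound. Let $G\le G^*$ and $m\ge1$ satisfy $mG\le N$ and $\alpha m\le\alpha_0$, and suppose that $G=N$ or $G\ge CL$. We show that, with probability at least $1-\beta$, the protocol finishes within its budget and
$$\|\hat x-\bar x\|^2\lesssim L^5\Big(\alpha m+\frac LG\Big)\Big(\frac\lambda m+\frac{K^2}{N_0}\Big)+L^2K^2\,\frac{\min(N_0,N-N_0)}{N_0^2}.\tag{8}$$
The right side is $O(L^6(\alpha\lambda+K^2/N_0))$. The choice (3) satisfies these conditions and gives $1/N_0\lesssim1/N+\alpha/G^*$. Hence (8) implies (5).

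"With high probability" (w.h.p.) will mean except with probability $e^{-C'L}$, where $C'$ can be made as large as needed by the choice of constants. Only polynomially many (in $pN$) such events are used, so they hold together with probability at least $1-\beta$.

We first state two lemmas.

**Lemma 1 (tracing).** *Consider a tracer that runs at most $2p$ trials, with accused groups made inactive. Suppose that in each trial, given the past, $q$ and all the bits, the probability of failure is a function $\varphi$ of the bits of the active corrupted groups only. The function may depend on the past, and $\varphi(0)=0$. Then w.h.p. no clean group is accused and there are $O(s^2L^3/\eta^2)$ failures.*

*Proof.* Put $\xi_g=\psi(q)(a_g-q)$. Given $q$, this variable has mean zero, variance at most $40$ and absolute value at most $15\sqrt s$.

Fix a trial and condition on the past. Let $F$ indicate failure, let $\mathcal C$ be the set of active corrupted groups being watched, and let $\bar\varphi(q)=\mathbb E[F\mid q]$. Differentiating the Bernoulli probabilities gives
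$$\mathbb E\Big[F\sum_{g\in\mathcal C}(a_g-q)\,\Big|\,q\Big]=q(1-q)\bar\varphi'(q).$$
A failure requires $a_g=1$ for some $g\in\mathcal C$. At $q=q_0$, the left side is therefore at least $(1-sq_0)\bar\varphi(q_0)=\frac34\bar\varphi(q_0)$. By the definition of $\psi$,
$$\mathbb E_{q\sim\nu}\Big[F\sum_{g\in\mathcal C}\xi_g\Big]\ge\bar\varphi(q_0)+\int_{q_0}^{1-q_0}\nu((q,1])\,\bar\varphi'(q)\,dq=\mathbb E_\nu\bar\varphi .$$
At $q=1-q_0$, all bits in $\mathcal C$ equal $1$ with probability at least $3/4$. So $\bar\varphi(1)\le\frac43\bar\varphi(1-q_0)\le6\,\mathbb E_\nu\bar\varphi$, and hence $\mathbb EF\le6\,\mathbb E_\nu\bar\varphi$. Thus the total score of the corrupted groups grows in expectation by at least $(\eta/6)\mathbb EF$.

This total always lies in $[0,2s\Theta]$, because a score is frozen once it exceeds $\Theta$. After any stopping time, the expected number of further failures is therefore at most $12s\Theta/\eta$. By Markov's inequality, each further batch of $\lceil24s\Theta/\eta\rceil$ failures occurs with conditional probability at most $1/2$. So w.h.p. there are at most $F^*=C_1Ls\Theta/\eta$ failures, where $C_1$ does not depend on the constant in $\Theta$.

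For a clean group $g$, the bit $a_g$ is independent of $F$ given $q$. Hence the terms $F\xi_g$ are martingale differences, with variance at most $40F$ when $F$ is revealed before $a_g$. The score exceeds $\Theta$ only if their sum over some interval of trials does. By (F3), this happens within the first $F^*$ failures with probability at most
$$2p\exp\Big(-\frac{\Theta^2}{80F^*+10\sqrt s\,\Theta}\Big).$$
This is small enough when the constant in $\Theta$ is large. ∎

The next lemma is a form of the dyadic argument in [17].

**Lemma 2 (changing weights).** *Let $u^1\ge\dots\ge u^M\ge0$ entrywise, with $\sum_gu^1_g\le b$. Let $e_{g,h}$ be vectors, and put $E_g^h=(e_{g,1};\dots;e_{g,h})$. If $\|\sum_gu_g^hE_g^h(E_g^h)^\top\|\le V$ for all $h$, then*
$$\sum_h\Big\|\sum_gu_g^he_{g,h}\Big\|^2\le(1+\lceil\log_2M\rceil)^2\,bV.$$

*Proof.* Pad with zero weights so that $M$ is a power of two, and set $u^{M+1}=0$. Then $u^h=\sum_{h'\ge h}(u^{h'}-u^{h'+1})$.

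Split the pairs $h\le h'$ into $1+\log_2M$ layers of rectangles $I\times I'$. One layer is the diagonal. Each other layer consists of the products (left half) $\times$ (right half) of the dyadic intervals of one length.

For a rectangle, put $d=\sum_{h'\in I'}(u^{h'}-u^{h'+1})$. Then $0\le d\le u^{\max I}$, so the Cauchy–Schwarz inequality gives
$$\sum_{h\in I}\Big\|\sum_gd_ge_{g,h}\Big\|^2\le V\sum_gd_g.$$
Within a layer, the sets $I$ are disjoint and so are the sets $I'$. Each layer thus contributes a vector of squared norm at most $bV$. The triangle inequality finishes the proof. ∎

**Step 1: preprocessing.** Let $b$ be the number of corrupted groups. The number of attackers among the selected clients is hypergeometric with mean at most $\alpha mG\le\alpha_0G$. By the Chernoff bound, or directly if $G=N$, w.h.p.
$$b\le(1-\zeta)G/2,\qquad b+1\lesssim\alpha mG+L.\tag{9}$$

For the analysis, assign each attacker the update $\bar x$. Put $z_g=\frac1m\sum_{i\in g}\tilde x_i-O\bar x$. Let $Z$ be the matrix with rows $z_g$, and let $Z_h$ be its restriction to segment $h$.

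The vectors $x_i-\bar x$ sum to zero. For vectors $c_i$ of norm at most one and dimension at most $G$, apply (F4) to the symmetric dilations of $c_i(x_j-\bar x)^\top$. W.h.p.,
$$\Big\|\sum_ic_i(x_{\pi(i)}-\bar x)^\top\Big\|^2\lesssim L^2\Big(K^2\Big\|\sum_ic_ic_i^\top\Big\|+\lambda\sum_i\|c_i\|^2+K^2\Big).$$
We use this in two ways.

- Take $c_i$ to be the standard basis vector of the group at position $i$, and zero for unselected positions. The bound becomes $O(L^2(mK^2+\lambda N_0))$.
- Take $c_i$ to be the scalar indicator of a set of $s'$ positions. The sum over that set has squared norm $O(L^2s'K^2)$. We apply this to each group, to the selected positions and to their complement.

Next apply (F2) to each block of each centered group average. Rounding changes each entry of $Z$ by at most $K/(N\sqrt p)$, and $M\ge G$. With $\Lambda_0=CL^2(\lambda/m+K^2/N_0)$, we obtain w.h.p.
$$\|Z\|^2\le G\Lambda_0,\qquad \|Z_h\|_F^2\le G\Lambda_0\quad\text{for all }h,\tag{10}$$
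$$\Big\|\frac1G\sum_gz_g\Big\|^2\lesssim L^2K^2\frac{\min(N_0,N-N_0)}{N_0^2}+\frac{K^2}{N^2}.\tag{11}$$
Also by (F2), every block of every $\tilde x_i$ has norm at most $2K\sqrt{\ell/p}$, so the power limit silences no regular client. We condition on all these events.

**Step 2: the tracers succeed.** W.h.p., the averaged noise on every digit is smaller than $\sqrt P/2$ in absolute value, and the noise on every analog block has a sketch of norm at most $3\sigma\sqrt\ell$. On this event, a check that involves no corrupted group passes. We may therefore analyze the protocol in which such checks pass by definition. This gives $\varphi(0)=0$ for every tracer.

To verify the remaining hypothesis of Lemma 1, fix an attempt and one draw $(q,a')$ made at its start. Condition on the past. Generate in advance all other randomness used during the attempt: the noise, the attackers' coins, the sketch matrices, and the draws for other cells and for nested attempts.

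A level-0 call returns only when $q=1$, so every returned $Q$ includes all active clean groups of its set. By (4) and linearity, the contributions of clean groups then cancel exactly in every check at every level. The course of the nested attempts, including their scores and accusations, depends only on their own draws and on the results of checks. A query occupies the same channel uses whoever is scheduled.

By induction on time, the attackers' view and all check results during the attempt depend on $(q,a')$ only through the bits of the active corrupted groups. This is the hypothesis of Lemma 1. Hence w.h.p. no clean group is accused, and every tracer obeys its bound on failures.

**Step 3: the number of channel uses.** Let $C_j$ and $A_j$ be the numbers of calls and attempts at level $j$. Every restart or filter step makes a group inactive, so $C_J\le M+G$.

For $j\ge1$, the checks of level $j$ are reported to at most $2^j$ tracers with $s=2^{J-j+1}$. By Lemma 1, they produce $O(G^2L^3/2^j)$ failures. Every attempt other than the last of its call has a failure, and each attempt makes at most two calls. Thus
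$$2^{j-1}C_{j-1}\le2^jA_j\le2^jC_j+O(G^2L^3).$$
It follows that $C_0$ and all $2^jA_j$ with $j\ge1$ are at most $p/\ell+O(G^2L^4)$.

At level $0$, there are $O(G^2L^3/\varepsilon^2)$ failures. The budget allows at most $2p/\ell$ attempts, and w.h.p. at most $\varepsilon p/(8\ell)+O(L)$ of them have $q\neq1$. The analog blocks therefore take at most
$$p+\varepsilon p/8+O(\ell G^2L^4/\varepsilon^2)\le p+\varepsilon p/4$$
channel uses, because $G\le G^*$.

There are at most $4\sum_j2^jA_j\lesssim Lp/\ell$ queries. They take $O(L^7p/\ell)\le\varepsilon p/4$ channel uses. Including the padding, the total is below the budget, so the protocol finishes.

**Step 4: the sketches reflect the error.** Consider one run of $\mathrm{Send}$ on segment $h$, during which the weights are constant. Put $y^*=m|u|O\bar x$. For a call on $I$ that returns, let $d=\sum_{v,r}Q_{v,r}-Hy^*_I$.

At level $0$, the check gives $\|H(\hat y_I-y_I^*)\|\le\|d\|+\tau$. At a higher level, summing the checks gives $d=\Phi(d';d'')$, where $d'$ and $d''$ belong to the two nested calls. In both cases, the vector being sketched is determined before the sketch matrix is drawn.

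Apply (F1) with $\delta=1/(2J+2)$ to every attempt, successful or not. Since $(1-\delta)^{J+1}\ge1/2$, w.h.p. every completed run satisfies
$$\|\hat y_h-y^*_h\|^2\le4\big(\|d\|^2+2^J\tau^2\big).\tag{12}$$
In the same way, any vector $v$ fixed before the run satisfies w.h.p.
$$\|Hv\|^2\le(1+\delta)^{J+1}\|v\|^2\le2\|v\|^2.\tag{13}$$
The union bound covers all attempts, so the attackers gain nothing by forcing a matrix to be redrawn.

**Step 5: the true sketches have small covariance.** Let $H_1,\dots,H_{h-1}$ be the matrices of the accepted runs, and let $H_h$ be that of any completed run on segment $h$. Put $e^*_{g,j}=H_jz_{g,j}$ and $E^*_g=(e^*_{g,1};\dots;e^*_{g,h})$. We claim that w.h.p.
$$\Big\|\sum_gE_g^*(E_g^*)^\top\Big\|\le G\Lambda.\tag{14}$$
We use the standard matrix exponential potential. Define the $G\times G$ matrices
$$X_j=\frac{Z_jZ_j^\top}{G\Lambda_0},\qquad W_j=\frac{Z_jH_j^\top H_jZ_j^\top}{G\Lambda_0},\qquad Y_h=\sum_{j\le h}\Big(\frac{W_j}{32}-\frac{X_j}4\Big).$$
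The columns of $Z_h^\top$ and of $Z_h^\top e^{Y_{h-1}/2}$ are fixed before the run. By (10) and (13),
$$\|X_h\|\le1,\qquad\|W_h\|\le2,\qquad\operatorname{tr}(e^{Y_{h-1}}W_h)\le2\operatorname{tr}(e^{Y_{h-1}}X_h).$$
For symmetric matrices, $(A-A')^2\preceq2A^2+2A'^2$, and $e^A\preceq I+A+A^2$ when $\|A\|\le1$. Hence
$$e^{W_h/32-X_h/4}\preceq I+W_h/16-X_h/8 .$$
The Golden–Thompson inequality now gives $\operatorname{tr}e^{Y_h}\le\operatorname{tr}e^{Y_{h-1}}\le\dots\le G$. Since $\sum_jX_j\preceq I$ by (10), we get $\|\sum_{j\le h}W_j\|\le8+32\ln G$. This proves (14).

**Step 6: the filter removes mostly corrupted weight.** We claim that each filter step, before rounding, removes at least as much corrupted weight as clean weight.

Assume this for the earlier steps. Accusations remove only corrupted weight, and rounding removes at most $1/p$ in total over the at most $G$ steps. By (9), the clean weight then exceeds the corrupted weight by at least $G-2b-1/p\ge\zeta G/2$. So the corrupted share $\kappa$ of the weight is at most $1/2-\zeta/4$.

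Let $S=\sum_gu_g\phi_g=\|\Sigma\|$. Split the clean part of this sum into the scatter about the clean mean and the displacement of that mean.

- For an active clean group, $V_g$ differs from $E^*_g$ by a vector that does not depend on $g$. So the scatter is at most $G\Lambda$ by (14).
- Let $\delta_0$ be the distance along $w$ from the weighted clean mean to $\bar V$. The displacement term is $(1-\kappa)|u|\delta_0^2$, which is zero if $\kappa=0$. Otherwise the corrupted mean is at distance $(1-\kappa)\delta_0/\kappa$. Jensen's inequality then gives $S\ge(1-\kappa)|u|\delta_0^2/\kappa$, so the displacement term is at most $\kappa S$.

A filter step occurs only if $G\Lambda<\zeta S/4$. In that case the clean part is at most $G\Lambda+\kappa S\le S/2$, which proves the claim.

Consequently, at all times $|u|\ge\zeta G/2$, the clean groups hold at least half of the weight, and they have lost at most $b+1$ of it.

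**Step 7: the final error.** Let $u^h$ and $d_h$ be the weights and the vector $d$ of the accepted run on segment $h$. Put $e_{g,h}=v_{g,h}-H_h(O\bar x)_h$ for active groups and $e_{g,h}=0$ for the others. For active clean groups, $e_{g,h}=e^*_{g,h}$.

Let $E_g^h$ be as in Lemma 2, and let $\bar E$ be the $u^h$-weighted mean of these vectors. For a unit vector $w$,
$$\langle w,\bar E\rangle^2\le2\langle w,E_g^h\rangle^2+2\langle w,E_g^h-\bar E\rangle^2 .$$
Summing over the clean groups with weights $u^h$ gives $\frac12|u^h|\,\|\bar E\|^2\le2G\Lambda+2\|\Sigma\|$. Since the segment was accepted,
$$\Big\|\sum_gu_g^hE_g^h(E_g^h)^\top\Big\|\le\|\Sigma\|+|u^h|\,\|\bar E\|^2\lesssim G\Lambda.\tag{15}$$

Set $c_g^h=1-u_g^h$ for clean groups and $c_g^h=1$ for corrupted groups. Then
$$\frac{d_h}m=\sum_{g\text{ corrupted}}u_g^he_{g,h}-\sum_gc_g^he^*_{g,h}+H_h\sum_gz_{g,h}.$$
For the first term, use Lemma 2 and (15). The weights $c^h$ increase with $h$ and have total at most $2b+1$, so for the second term use Lemma 2 in reverse order together with (14). For the third term, use (13). This yields
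$$\frac1{m^2}\sum_h\|d_h\|^2\lesssim L^2(b+1)G\Lambda+\Big\|\sum_gz_g\Big\|^2 .$$

Finally, divide (12) by $(m|u^h|)^2\ge(\zeta N_0/2)^2$ and sum over $h$. Since $M2^J\tau^2\lesssim K^2$,
$$\|\hat x-\bar x\|^2\lesssim L^2\,\frac{b+1}G\,\Lambda+\Big\|\frac1G\sum_gz_g\Big\|^2+\frac{K^2}{N_0^2}.$$
Together with (9) and (11), this gives (8). ∎

### C. Proof of Theorem 2

Condition on the history before round $t$. The empirical covariance of the regular gradients is at most their empirical second moment about $\nabla f(w_t)$. By (F5), condition (2) holds with $C(\lambda+K^2L/N)$ in place of $\lambda$, except with probability $\beta$. This substitution changes only the constants in (5).

By the bounded differences inequality, $\|\bar x-\nabla f(w_t)\|^2\lesssim K^2L/N$ except with probability $\beta$. Theorem 1 then gives $\|\hat x-\nabla f(w_t)\|\le\Delta$ except with probability $3\beta$, after enlarging $C$.

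The exact projected gradient step fixes $w^*$ and is a contraction with factor $1-\mu/L_f$. Projection is nonexpansive, so
$$\|w_{t+1}-w^*\|\le(1-\mu/L_f)\|w_t-w^*\|+\Delta/L_f .$$
Iterating completes the proof. ∎

### D. Proof of Theorem 3

Let each $x_i\in\{-1,1\}^p$ have independent coordinates with mean vector $\theta$, and give $\theta$ the prior in (F6). These distributions belong to $\mathcal D$. We may assume that the estimate lies in $[-\frac12,\frac12]^p$, so the loss is bounded.

The attackers follow the protocol with their own samples, except that they *jam* some uses in which at least one of them is scheduled. To jam, one of them adds $\mathcal N(0,V)$ noise. Signals that follow the protocol are bounded by $\sqrt{nP}$. As $V\to\infty$, the execution therefore approaches in total variation one in which each jammed output is replaced by independent noise. It suffices to bound the risk in this latter model.

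Let $n_i$ be the number of unjammed uses in which client $i$ is scheduled.

**Lemma 3.** *Fix the set of attackers and a jamming rule that depends only on the schedule and on independent coins. Then the Bayes risk is at least*
$$\frac{p^2}{9\,\mathbb E\sum_i\min(\Gamma n_i,p)+40p}.$$

*Proof.* We give the server more information. In each unjammed use, reveal $s_{i,t}+z_{i,t}$ for every $i\in S_t$, where the $z_{i,t}\sim\mathcal N(0,\sigma^2/N)$ are independent. Their sum, plus further independent noise, reproduces (1). Let $\Pi$ consist of these observations, all coins, and the standard Gaussian variables that generate the further noise and the jammed outputs.

Fix $\theta$. The likelihood of $\Pi$ given the samples is a product of factors that each involve one $x_i$. So the samples are independent given $\Pi$. Put $M_i=\mathbb E[x_i-\theta\mid\Pi]$. For $i\neq j$,
$$\mathbb E\,M_iM_j^\top=\mathbb E\,(x_i-\theta)(x_j-\theta)^\top=0.$$
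The score of $\Pi$ is $\sum_iM_i$, with coordinate $r$ divided by $1-\theta_r^2\ge3/4$. Therefore
$$\operatorname{tr}\mathcal I(\theta)\le\frac{16}9\sum_i\mathbb E\|M_i\|^2 .$$

Let $\Pi'$ be the transcript stopped just before the use that would bring the count $n_i$ above $p/\Gamma$. Put $M_i'=\mathbb E[x_i-\theta\mid\Pi']$. Pinsker's inequality and the independence of the coordinates give $\mathbb E\|M_i'\|^2\le2I(x_i;\Pi')$.

Given the other samples and the past, only the observations of client $i$ carry information about $x_i$. Each carries at most $\frac12\ln(1+nNP/\sigma^2)\le\Gamma/2$ nats. By independence of the samples and the chain rule,
$$I(x_i;\Pi')\le I\big(x_i;\Pi'\mid(x_j)_{j\ne i}\big)\le\tfrac12\,\mathbb E\min(\Gamma n_i,p).$$
We have $M_i=M_i'$ when $\Gamma n_i\le p$, and $\|M_i\|^2\le4p$ always. Hence $\mathbb E\|M_i\|^2\le5\,\mathbb E\min(\Gamma n_i,p)$. The likelihood of $\Pi$ is a polynomial in $\theta$, so (F6) applies and completes the proof. ∎

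Bounding each minimum by $p$ gives the first term of (6).

For the other bounds, let the attacker set $U$ contain each client independently with probability $\alpha$. The jamming model is defined for every $U$. The median of $|U|$ is $B$, so $\Pr(|U|\le B)\ge1/2$. Thus a bound on $\mathbb E\sum_i\min(\Gamma n_i,p)$ for random $U$ holds, with an extra factor $2$, for some fixed $U$ of size at most $B$.

**Arbitrary schedules.** Let $b_t=|S_t\cap U|$ and $\rho=1/(2\sqrt p)$. The attackers jam use $t$ with probability $1-(1-\rho)^{b_t}$. Put $\chi_i=\min(\Gamma n_i/p,1)$. We show that $\chi_i$ cannot be much larger when $i$ is regular than when $i$ is an attacker.

Fix $i$. Condition on $\theta$, the samples, all noise, the protocol's coins and $U\setminus\{i\}$. The schedule is then a function of the past jamming indicators, and this function does not depend on whether $i\in U$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the indicators when $i\in U$ and when $i\notin U$.

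Let $r_t$ be the likelihood ratio of $\mathbb P_0$ to $\mathbb P_1$ at step $t$. It equals $1$ if $i\notin S_t$, and it is always at most $1/(1-\rho)\le2$. If $i\in S_t$, then, with $b_t$ counted under $\mathbb P_1$,
$$\mathbb E_1[(r_t-1)^2\mid\text{past}]=\frac{\rho^2(1-\rho)^{2b_t-2}}{(1-\rho)^{b_t}\,\big(1-(1-\rho)^{b_t}\big)}\le\frac{2\rho}{b_t}.$$
Here we used $1-(1-\rho)^{b}\ge b\rho(1-\rho)^{b-1}$.

Let $A$ be the event that the running product of the $r_t$ ever exceeds $2$. At the first such time the product is at most $4$, so $\mathbb P_0(A)\le4\mathbb P_1(A)$. On $A$, the $\mathbb P_1$-martingale $\sum_t(r_t-1)$ exceeds $\ln2$, because $\ln r\le r-1$. The maximal inequality for square-integrable martingales gives
$$\mathbb P_0(A)\le\frac{8\rho}{\ln^22}\,\mathbb E_1\sum_{t:\,i\in S_t}\frac1{b_t}\le17\rho\,\mathbb E_1\sum_{t:\,i\in S_t}\frac1{b_t}.$$
Outside $A$, the full likelihood ratio is at most $2$. So both $\mathbb E_0\chi_i$ and $\mathbb E_1\chi_i$ are at most $2\mathbb E_1\chi_i+\mathbb P_0(A)$.

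Remove the conditioning, multiply by $\alpha=\Pr(i\in U)$ and sum over $i$:
$$\alpha\sum_i\mathbb E\chi_i\le2\,\mathbb E\sum_{i\in U}\chi_i+17\rho\,\mathbb E\sum_t\sum_{i\in S_t\cap U}\frac1{b_t}.$$
The last double sum is at most $n$. Moreover,
$$\mathbb E\sum_{i\in U}n_i=\mathbb E\sum_tb_t(1-\rho)^{b_t}\le\frac n{e\rho}.$$
It follows that
$$\mathbb E\sum_i\min(\Gamma n_i,p)\le\frac{pn}\alpha\Big(\frac{2\Gamma}{e\rho p}+17\rho\Big)\le\frac{10\,\Gamma n\sqrt p}\alpha .$$
By Lemma 3, the risk is at least
$$\frac{p^2}{180\,\Gamma n\sqrt p/\alpha+40p}\ge\frac{\alpha p^{3/2}}{220\,\Gamma n}.$$
This proves (6).

**Non-adaptive schedules.** The attackers jam whenever they can. Since $S_t$ is independent of $U$,
$$\mathbb E\sum_in_i=\sum_t\mathbb E\,|S_t|(1-\alpha)^{|S_t|}\le n/\alpha .$$

**Public schedules.** Call $S_t$ *large* if $|S_t|>\ln(nN)/\alpha$. The attackers jam every large set that contains one of them. Compare this with the execution in which every large set is jammed, which is independent of $U$. The two executions agree unless one of the at most $n$ large sets of the latter misses $U$. This has probability at most $1/N$. Since $\sum_in_i\le nN$ always,
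$$\mathbb E\sum_in_i\le\frac{n\ln(nN)}\alpha+n\le\frac{2n\ln(nN)}\alpha.$$

In both cases, Lemma 3 gives a risk of at least $p^2/(36\,\Gamma n\ln(nN)/\alpha+40p)$. Since $n\ge p$, this implies (7). ∎

### E. Proof of Theorem 4

The lower bound follows from (6), since $n\le2p$ and $\Gamma\lesssim L_0$.

For the upper bound, take $K^2=p$ and $\beta=N^{-2}$, so that $L_0\le L\le3L_0$. By (F5), condition (2) holds with $\lambda=C(1+pL/N)$ except with probability $\beta$. Run Algorithm 2 and project its output onto the ball of radius $\sqrt p$. The exceptional events contribute at most $8p/N^2$ to the mean squared error, and $\mathbb E\|\bar x-\theta\|^2\le p/(N-B)$. The bound now follows from (5).

For the last claim, use $G=\lceil BL^8\rceil$ and $m=\lfloor N/G\rfloor$. For large $pN$, these satisfy the conditions of (8), and
$$\alpha m+\frac LG\le\frac2{L^7},\qquad\frac\lambda m+\frac p{N_0}\lesssim\frac{pL}N,\qquad N-N_0<G\lesssim\frac N{L^7}.$$
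By (8), $\mathbb E\|\hat x-\bar x\|^2=o(p/N)$. Since $B=o(N)$, the triangle inequality gives $\mathcal E(n)\le(1+o(1))\,p/N$. ∎
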